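# Mis-specified mixtures in total variation: Sharp rates and a dimension effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under mis-specification, predictive recursion (PR) and maximum likelihood estimate the Kullback-Leibler projection of the data distribution onto the mixture model. Their known rates refer to a contrast weighted by the data distribution, and we determine what survives in total variation. Consider normal location mixtures with means in a ball of $\mathbb R^d$, and data with uniformly bounded densities and uniformly sub-Gaussian tails. We prove that the minimax $L_1$ rate for estimating the projection is $n^{-1/2+o(1)}$ if $d=1$, but $n^{-1/4+o(1)}$ if $d\ge2$. The slower rate persists under any fixed amount of mis-specification, however small. The one-dimensional rate follows from a quantitative uniqueness theorem for the projection, whose second-order term is also sharp.

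In the same setting, PR with a uniform initial guess and weights of order $n^{-\gamma}$, $2/3<\gamma<1$, has $L_1$ error at most $n^{-(1-\gamma)/2+o(1)}$ if $d=1$ and at most $n^{-(1-\gamma)/4+o(1)}$ if $d\ge2$. An explicit example attains the second bound almost surely.

**AMS subject classifications:** Primary 62G20; secondary 62C20, 62G07, 62G35.

**Keywords and phrases:** Gaussian quadrature, Hellinger contrast, Kullback-Leibler projection, minimax lower bound, predictive recursion.

## 1. Introduction

A mixture model is usually an approximation, so it matters how well its best-fitting member can be estimated. Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$, and write $m$ for the density of $P$ when there is one. The fitted densities are
$$m_G(x)=\int_\Theta p(x|\theta)\,dG(\theta),\qquad G\in\mathbb F,$$
where $\Theta=\{\theta\in\mathbb R^d:|\theta|\le R\}$, $R>0$, and $\mathbb F$ is the set of all probability measures on $\Theta$. The target is the Kullback-Leibler (KL) projection $m_F$ of $P$. Two estimates of it are the nonparametric maximum likelihood estimate (NPMLE) over $\mathbb F$ and the following recursion of Newton [16].

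**Algorithm PR.** Given $F_0\in\mathbb F$ and weights $w_i\in(0,1)$, set
$$dF_i(\theta)=\Big\{1-w_i+w_i\frac{p(X_i|\theta)}{m_{i-1}(X_i)}\Big\}\,dF_{i-1}(\theta),\qquad m_i=m_{F_i}.$$

Rates under mis-specification are customarily stated for the Hellinger contrast
$$\rho(G)=\Big[\frac12\int\Big(\sqrt{m_G/m_F}-1\Big)^2dP\Big]^{1/2}$$
or a close relative; see Patilea [17] and Kleijn and van der Vaart [11]. The general theory of projections in Lardy, et al. [12] also uses a metric weighted by $P$. For $w_n\asymp n^{-\gamma}$, $2/3<\gamma<1$, Martin and Tokdar [15] proved $\rho(F_n)=o(n^{-(1-\gamma)/2})$ under regularity conditions which include that $F$ have a density. Their Corollary 4.10(b) transfers this rate to the $L_1$ norm $\|m_n-m_F\|$ when $m_F/m$ is bounded. Without such a condition they obtain $L_1$ convergence but no rate. The condition fails, for instance, whenever a normal mixture is fitted to bounded data.

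We show that the cost of dropping it depends on the dimension. For normal mixtures, uniformly over data with a given density bound and sub-Gaussian tail bound, the results are as follows.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Largest $L_1$ error when the excess KL divergence is at most $\varepsilon$ | at most $\varepsilon^{1/2-o(1)}$ | at most $\varepsilon^{1/4-o(1)}$ |
| Minimax $L_1$ risk for $m_F$ | $n^{-1/2+o(1)}$ | $n^{-1/4+o(1)}$ |

The NPMLE attains both minimax exponents. For a correctly specified model the rate is nearly parametric in every dimension [5, 19]. For $d\ge2$, allowing $\|m-m_F\|\le\eta$, with any fixed $\eta>0$, halves the exponent for all estimators. PR behaves in the same way. With a uniform initial guess, the $L_1$ exponent of [15] holds without the ratio condition when $d=1$, and the best general exponent is exactly half of it when $d\ge2$.

The loss comes from extrapolation. A change in the moments of order $k$ moves a normal mixture by roughly $1/k!$ on bounded sets, but by roughly $1/\sqrt{k!}$ in $L_1$. Extrapolation through a polynomial of well-chosen degree is a familiar device [1, 4], and Jung and Gao [9] use polynomial truncation to compare the unweighted Hellinger and total variation distances between normal mixtures. The harder task here is to explain why no loss occurs on the line. The reason is that $F$ solves an optimization problem. If the data fail to detect some real-rooted polynomial of degree $N$, then optimality forces every nearly optimal mixing distribution to concentrate near $N$ points, and the data do detect mixtures on those points.

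This gives a quantitative form of the uniqueness theorem for the univariate NPMLE [14], a theorem that fails in higher dimensions [20]. The closest quantitative results we know are those of Polyanskiy and Sellke [18]. They control stronger distances, between mixing distributions, for generic data sets and with data-dependent constants. Our inequality depends on $P$ only through a tail bound.

Sections 2 and 3 collect the tools. Section 4 contains the inequalities and the minimax theorem, and Section 5 treats PR. Proofs of the longer lemmas are in the Appendix. Positive constants $c,C$ may change from line to line.

## 2. Exponential sums

The one-dimensional argument rests on interpolation by exponentials. For a monic polynomial $q$ with real roots $y_1,\dots,y_n$, let $\mathcal E(q)$ be the $n$-dimensional space of solutions of $q(\partial)u=0$, where $\partial$ denotes differentiation. Zeros are always counted with multiplicity.

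Since $(\partial-y)g=e^{yt}(e^{-yt}g)'$, Rolle's theorem shows that each factor of $q(\partial)$ removes at most one zero from an interval. Hence a nonzero member of $\mathcal E(q)$ has at most $n-1$ real zeros, and Hermite interpolation from $\mathcal E(q)$ at $n$ points is uniquely solvable. We use two classical theorems. The first is Gaussian quadrature for Chebyshev systems, that is, the lower principal representation in Karlin and Studden [10, Chap. II].

**Theorem 2.1** (Krein). *Let $q$ have degree $2n$, and let $S$ be a finite measure whose support is a compact interval $J$. There is a positive measure with exactly $n$ atoms, all in $J$, that gives every member of $\mathcal E(q)$ the same integral as $S$.*

For $y,t\in\mathbb R^n$, put $V(t)=\prod_{i<j}(t_j-t_i)$ and $\mathcal I_n(y,t)=\mathsf E\exp(\sum_{i,j}y_it_j|U_{ij}|^2)$, where $U$ is a Haar-distributed unitary matrix.

**Theorem 2.2** (Harish-Chandra [6], Itzykson and Zuber [7]).
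$$\det(e^{y_it_j})_{i,j\le n}=\frac{V(y)V(t)\,\mathcal I_n(y,t)}{0!\,1!\cdots(n-1)!}.$$

The matrix $(|U_{ij}|^2)$ is doubly stochastic, so
$$|\log\mathcal I_n(y,t)-\log\mathcal I_n(y,s)|\le\max_i|y_i|\sum_j|t_j-s_j|.\tag{2.1}$$
This leads to a remainder formula that differs from the polynomial one by a factor bounded independently of the degree.

**Lemma 2.3.** *Let $q$ be monic of degree $n\ge1$ with roots in $[-b,b]$, and let $J$ be an interval of length $l$. Suppose a smooth function $g$ vanishes at $t_1,\dots,t_n\in J$. For each $t\in J$ there are $\xi\in J$ and $|\chi|\le bl$ such that*
$$g(t)=e^{\chi}\,\frac{(q(\partial)g)(\xi)}{n!}\prod_{j=1}^n(t-t_j).$$

## 3. Kullback-Leibler projections

Let $p(x|\theta)=p_0(x)e^{\theta\cdot x-\psi(\theta)}$ be densities with respect to $\nu$, where the probability measure $d\Lambda=p_0\,d\nu$ has a finite moment-generating function on all of $\mathbb R^d$. The Poisson and binomial families are examples. The *normal model* is the case where $p_0$ is the standard normal Lebesgue density $\phi$. Put $\ell_G(x)=\int e^{\theta\cdot x-\psi(\theta)}dG(\theta)$, so that $m_G=p_0\ell_G$ and
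$$ce^{-R|x|}\le\ell_G(x)\le Ce^{R|x|}.\tag{3.1}$$
Ratios of mixtures are read as ratios of the functions $\ell_G$. We assume throughout:

**C1.** $P$ belongs to a class $\mathcal P$ with $\sup_{P\in\mathcal P}\int e^{s|x|}dP<\infty$ for every $s>0$.

Our main examples are
$$\mathcal P_B=\Big\{P:\int e^{|x|^2/B}dP\le B\Big\},\qquad\mathcal M_B=\{P\in\mathcal P_B:P\text{ has a Lebesgue density }m\le B\}.$$
The symbol $B_0$ denotes a sufficiently large constant depending only on $d$ and $R$.

By (3.1), the map $G\mapsto\int\log\ell_G\,dP$ is weakly continuous on the compact set $\mathbb F$. Let $F$ be a maximizer, and define
$$K^*(G)=\int\log\frac{\ell_F}{\ell_G}\,dP,\qquad D(\theta)=\int\frac{e^{\theta\cdot x-\psi(\theta)}}{\ell_F(x)}\,dP(x).$$
Then $\int D\,dF=1$, and differentiating toward a point mass gives $D\le1$ on $\Theta$. Conversely, by Jensen's inequality, any $F$ with $D\le1$ on $\Theta$ is a maximizer. This is the gradient characterization of Lindsay [13].

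It is convenient to work with a quantity between $\rho^2$ and $K^*/2$:
$$A(G):=1-\int\sqrt{\ell_G/\ell_F}\,dP=\rho^2(G)+\frac12\int(1-D)\,dG\le\frac12K^*(G).\tag{3.2}$$
We compare it with $H^2(m_G,m_F)=\int(\sqrt{m_G}-\sqrt{m_F})^2d\nu$, recalling that $\|m_G-m_F\|\le2H(m_G,m_F)$.

In the normal model with $d\ge2$, every distribution on the sphere $\mathbb S=\{|\theta|=R\}$ is the maximizer for some compactly supported $P$ that is almost in the model.

**Lemma 3.1.** *In the normal model with $d\ge2$, fix $\eta>0$. There is a bounded, compactly supported, radial function $\omega\ge0$ with the following property. For every probability measure $F$ on $\mathbb S$, the function $m=\omega m_F$ is a density in $\mathcal M_{B_0}$, $F$ is a maximizer for it, and $\|m-m_F\|\le\eta$. Moreover, $D(\theta)=\int p(x|\theta)\omega(x)\,dx$ is radial and*
$$c(R-|\theta|)\le1-D(\theta)\le C(R-|\theta|),\qquad\theta\in\Theta.\tag{3.3}$$

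*Proof.* Take $\omega(x)=z(1+s|x|^2)1\{|x|\le L\}$, where $0<s<1$ and $z$ makes $D=1$ on $\mathbb S$. As $L\to\infty$, we have $z\to(1+sd+sR^2)^{-1}$ and
$$D(\theta)\to\frac{1+sd+s|\theta|^2}{1+sd+sR^2}\quad\text{in }C^2(\Theta).$$
For large $L$ the radial function $D$ is therefore strongly convex on $\Theta$, which gives (3.3). Choosing $s$ small and then $L$ large also gives $\sup_\Theta\int|\omega-1|p(x|\theta)\,dx\le\eta$ and $\omega\le1+|x|^2$. The last bound puts $m$ in $\mathcal M_{B_0}$, since $\int m=\int D\,dF=1$. Finally, $D\le1$ shows that $F$ is a maximizer. □

## 4. Stability and minimax rates

### 4.1. Preliminaries

The three lemmas below concern the normal model. For $d\ge2$, let $\sigma$ be the uniform probability measure on $\mathbb S$, and put
$$Y_j(\theta)=\operatorname{Re}\big[\{(\theta_1+i\theta_2)/R\}^j\big],\qquad j\ge1.$$
This is a spherical harmonic of degree $j$, so it is orthogonal in $L_2(\sigma)$ to all polynomials of lower degree. On $\mathbb S$,
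$$|Y_j|\le1,\qquad\int Y_j^2\,d\sigma=\frac{j!\,\Gamma(d/2)}{2\Gamma(j+d/2)}\ge cj^{-d}.\tag{4.1}$$

**Lemma 4.1.** *Let $d\ge2$. As $k\to\infty$, uniformly over probability measures $F,G$ on $\mathbb S$ and polynomials $q$ of degree at most $k$,*
$$\Big|\int q\,d(G-F)\Big|\le\big\{k^{k/2+o(k)}\|m_G-m_F\|+k^{-k}\big\}\sup_{\mathbb S}|q|.$$

The next lemma is a routine entropy bound in the manner of [5, 17].

**Lemma 4.2.** *Let $\hat F$ be any NPMLE over $\mathbb F$. Uniformly over $P\in\mathcal P_B$, with probability $1-O(1/n)$ there is $G\in\mathbb F$ with $\|m_{\hat F}-m_G\|\le C/n$ and $A(G)\le C(\log n)^{d+1}/n$.*

The last lemma supplies the extremal examples on the line.

**Lemma 4.3.** *Let $d=1$. For all large $k$ there are $P\in\mathcal P_{B_0}$, $G\in\mathbb F$ and $\varepsilon_k\in[C^{-k}/k!,\,k^{-k/2}]$ such that $A(G)\le\varepsilon_k$ and $H^2(m_G,m_F)\ge4^{k-o(k)}\varepsilon_k$.*

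### 4.2. Main results

We begin with $d=1$. Here $P$ need not have a density, and it may have very few support points.

**Theorem 4.4.** *Consider any family from Section 3 with $d=1$, and put $\tau(L)=\int_{|x|>L}e^{2R|x|}d(P+\Lambda)$. For all $G\in\mathbb F$, $L\ge1$ and integers $k\ge1$,*
$$H^2(m_G,m_F)\le e^{CL}k^2\Big[4^k\{A(G)+\tau(L)\}+\frac{(RL)^{2k}}{(k!)^2}\Big],\tag{4.2}$$
*where $C$ depends only on $R$ and $\sup_\Theta|\psi|$.*

*Proof.* Write $a\lesssim b$ for $a\le e^{CL}b$. Since $H^2\le2$, we may suppose $A(G)+\tau(L)<1$. Fix $\varepsilon\in(A(G)+\tau(L),1]$ and put $\delta=4^k\varepsilon+(RL)^{2k}/(k!)^2$. Let $I=[-L,L]$, let $\Lambda_I$ be the restriction of $\Lambda$ to $I$, and define
$$h=\ell_G-\ell_F,\qquad dW=\frac{1_I}{\ell_F}\,dP,\qquad S=F+G+\varepsilon\,\mathrm{Leb}_\Theta.$$
By (3.1) and (3.2),
$$H^2(m_G,m_F)\lesssim\int h^2d\Lambda_I+\varepsilon,\qquad\int h^2dW\lesssim\rho^2(G)\le\varepsilon.\tag{4.3}$$
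It suffices to prove $\int h^2d\Lambda_I\lesssim k^2\delta$. Optimality of $F$ enters through
$$\Delta(\theta):=\int e^{\theta x}d(\Lambda-W)=e^{\psi(\theta)}\{1-D(\theta)\}+\int_{|x|>L}\frac{e^{\theta x}}{\ell_F}\,dP.$$
These two expressions, with (3.2) and $\int D\,dF=1$, show that
$$0\le\Delta\le e^{\psi}\ \text{ on }\Theta,\qquad\int\Delta\,dS\le C\varepsilon.\tag{4.4}$$

*Step 1: choice of a degree.* Call a monic polynomial $q$ *deficient* if all its roots lie in $I$ and
$$\int q^2d\Lambda_I>2e^{2RL}\int q^2dW.$$
For such $q$ and every $\theta\in\Theta$,
$$q(\partial)^2\Delta(\theta)=\int q^2e^{\theta x}d(\Lambda-W)\ge\frac12e^{-RL}\int q^2d\Lambda_I.\tag{4.5}$$
If the constant $1$ is deficient, then (4.4) and (4.5) give $\Lambda(I)\lesssim\varepsilon$, and we are done by (3.1). Otherwise let $N\ge1$ be the largest integer, at most $k$, such that no polynomial of degree below $N$ is deficient. We claim there are monic polynomials $\pi$ and $q$ of degree $N$, with roots in $\Theta$ and $I$ respectively, such that
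$$\frac1{(N!)^2}\int\pi^2dS\int q^2d(\Lambda_I+W)\lesssim\delta.\tag{4.6}$$

If $N=k$, take $\pi(\theta)=\theta^k$ and $q(x)=x^k$. If $N<k$, take a deficient $q$ of degree $N$. Apply Theorem 2.1 to $S$ and $\mathcal E(q^2)$, obtaining distinct nodes $t_1,\dots,t_N$ with weights $c_j>0$, and put $\pi(\theta)=\prod_j(\theta-t_j)$. Let $u\in\mathcal E(q^2)$ match the value and the derivative of $\Delta$ at each node. Then
$$\int u\,dS=\sum_jc_j\Delta(t_j)\ge0.$$
Lemma 2.3 and (4.5) give
$$\Delta-u\ge\frac{e^{-3RL}}{2\,(2N)!}\,\pi^2\int q^2d\Lambda_I\quad\text{on }\Theta.$$
Integrating against $S$ and using (4.4), we get $\int\pi^2dS\int q^2d\Lambda_I\lesssim(2N)!\,\varepsilon$. Deficiency gives $\int q^2dW\le\int q^2d\Lambda_I$, and $(2N)!\le4^k(N!)^2$. This proves (4.6).

*Step 2: reduction to $N$ exponentials.* We have $\pi(\partial)h(x)=\int\pi(\theta)e^{\theta x-\psi(\theta)}d(G-F)$, so $\{\pi(\partial)h\}^2\lesssim\int\pi^2dS$ on $I$. Let $h_0\in\mathcal E(\pi)$ interpolate $h$ at the roots of $q$. Lemma 2.3, (4.6) and (4.3) yield
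$$\int(h-h_0)^2d(\Lambda_I+W)\lesssim\delta,\qquad\int h_0^2\,dW\lesssim\delta.\tag{4.7}$$

*Step 3: passage from $W$ to $\Lambda_I$.* Let $x_0\in I$ and $\mathbf x=(x_1,\dots,x_N)\in I^N$, and let $\mathbf x^j$ be $\mathbf x$ with $x_j$ replaced by $x_0$. Then
$$|h_0(x_0)V(\mathbf x)|\le e^{2RL}\sum_{j=1}^N|h_0(x_j)V(\mathbf x^j)|.\tag{4.8}$$
If $N=k$, then $h_0$ is a polynomial of degree below $N$, and (4.8) follows from Lagrange's formula. If $N<k$, put $M(\mathbf x)=\det(e^{t_ix_j})$. Cramer's rule gives $h_0(x_0)M(\mathbf x)=\sum_jh_0(x_j)M(\mathbf x^j)$, and (4.8) follows from Theorem 2.2 and (2.1).

For $s>0$, put $W_s=W+s\,\mathrm{Leb}_I$ and $Z=\int V^2dW_s^{\otimes N}>0$. As a function of $x_0$, $V(\mathbf x^j)$ is a multiple of a monic polynomial of degree $N-1$ with roots in $I$. That polynomial is not deficient, so
$$\int V(\mathbf x^j)^2d\Lambda_I(x_0)\le2e^{2RL}\int V(\mathbf x^j)^2dW_s(x_0).$$
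Square (4.8), apply the Cauchy-Schwarz inequality to the sum, and integrate against $\Lambda_I\otimes W_s^{\otimes N}$. The result is
$$Z\int h_0^2\,d\Lambda_I\le2N^2e^{6RL}\,Z\int h_0^2\,dW_s.$$
Cancel $Z$ and let $s\downarrow0$. With (4.7), this gives $\int h^2d\Lambda_I\lesssim k^2\delta$. □

**Corollary 4.5.** *Let $d=1$.*

(a) *Under C1, for each $\alpha\in(0,1)$ there is $C_\alpha$ such that $H^2(m_G,m_F)\le C_\alpha A(G)^{1-\alpha}$ for all $P\in\mathcal P$ and $G\in\mathbb F$. In particular, $m_F$ is unique.*

(b) *In the normal model, let $\Omega(\varepsilon)$ be the supremum of $H^2(m_G,m_F)$ over $P\in\mathcal P_B$ and $G$ with $A(G)\le\varepsilon$. If $B\ge B_0$, then*
$$\limsup_{\varepsilon\downarrow0}\ \frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\,\log\frac{\Omega(\varepsilon)}{\varepsilon}=\log4.$$

*Proof.* Suppose $A(G)\le\varepsilon=e^{-\lambda}$ with $\lambda$ large.

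For (a), fix $\beta>0$, and choose $\beta'\in(0,\beta)$ with $(eR\beta'/\beta)^{2\beta}\le e^{-1}$. Take $k=\lceil\beta\lambda\rceil$ and $L=\beta'\lambda$. Then $(RL)^{2k}/(k!)^2\le(eRL/k)^{2k}\le\varepsilon$, and C1 gives $\tau(L)=O(\varepsilon)$ uniformly over $\mathcal P$. Thus (4.2) is $O(\varepsilon^{1-C\beta})$, where $C$ does not depend on $\beta$.

For (b), take $L=C\sqrt\lambda$ with $C$ large, and $k=\lceil(1+\beta)\lambda/\log\lambda\rceil$. Both $\tau(L)$ and $(eRL/k)^{2k}$ are then eventually at most $\varepsilon$, so (4.2) is at most $4^{k+o(k)}\varepsilon$. Let $\beta\downarrow0$ for the upper bound. In Lemma 4.3, $\lambda_k=\log(1/\varepsilon_k)$ tends to infinity and satisfies $\lambda_k/\log\lambda_k\le(1+o(1))k$. This gives the lower bound. □

**Remark 4.6.** The corollary applies to empirical measures. In the normal model, if a data set has empirical measure in $\mathcal P_B$, then any $G\in\mathbb F$ whose average log-likelihood is within $\varepsilon$ of the maximum satisfies $H^2(m_G,m_{\hat F})\le C\varepsilon^{1-\alpha}$. The constant depends only on $B$, $R$ and $\alpha$.

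In general dimension we obtain the square root of this bound, provided $P$ has a bounded density.

**Theorem 4.7.** *In the normal model, for each $\alpha\in(0,1/2)$ there is $C_\alpha$ such that $H(m_G,m_F)\le C_\alpha\,\rho(G)^{1/2-\alpha}$ for all $P\in\mathcal M_B$ and $G\in\mathbb F$. In particular, $m_F$ is unique.*

*Proof.* Suppose $\rho(G)\le\varepsilon$ with $\varepsilon>0$ small, and put $h=\ell_G-\ell_F$. There is a centered ball $\mathcal B$ of radius at least one, depending only on $B$, with $P(\mathcal B)\ge1/2$. By (3.1), $\int_{\mathcal B}h^2dP\le C\varepsilon^2$. Hence $|h|\le C\varepsilon$ on a set $\mathcal B'\subset\mathcal B$ with $P(\mathcal B')\ge1/4$, and this set has volume $|\mathcal B'|\ge1/(4B)$.

The Taylor polynomial $q$ of $h$ of degree $k-1$ satisfies
$$|h(x)-q(x)|\le2(R|x|)^ke^{R|x|}/k!.\tag{4.9}$$
The Remez inequality of Brudnyi and Ganzburg [2] states that $\sup_{\mathcal B}|q|\le(4d|\mathcal B|/|\mathcal B'|)^k\sup_{\mathcal B'}|q|$ for real polynomials of degree at most $k$. So $\sup_{\mathcal B}|q|\le C^k(\varepsilon+1/k!)$.

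By Chebyshev's growth bound, a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(2|t|)^k$ for $|t|\ge1$. Applying this along lines through the origin and using (4.9) again,
$$|h(x)|\le C^k(1+|x|)^ke^{R|x|}(\varepsilon+1/k!),\qquad x\in\mathbb R^d.$$
Consequently,
$$H^2(m_G,m_F)\le C\int h^2e^{R|x|}\phi\,dx\le C^kk!\,(\varepsilon+1/k!)^2.$$
Take the least $k$ with $k!\ge1/\varepsilon$. Then $H^2\le C^k\varepsilon$ and $k=o(\log(1/\varepsilon))$. □

For $d\ge2$, no estimator can avoid this square root.

**Theorem 4.8.** *In the normal model with $B\ge B_0$,*
$$\inf_{\hat m}\sup_{P\in\mathcal M_B}\mathsf E\|\hat m-m_F\|=\begin{cases}n^{-1/2+o(1)},&d=1,\\ n^{-1/4+o(1)},&d\ge2,\end{cases}$$
*where the infimum is over all estimators. The NPMLE attains these exponents. For any fixed $\eta>0$, the same holds with the supremum restricted to $\|m-m_F\|\le\eta$.*

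*Proof.* The upper bounds follow from Lemma 4.2, combined with Corollary 4.5(a) if $d=1$, and with Theorem 4.7 and $\rho^2\le A$ if $d\ge2$. For $d=1$, Le Cam's two-point bound applied to $\mathrm N(0,1)$ and $\mathrm N(n^{-1/2},1)$ gives the lower bound.

For $d\ge2$, take $\omega$ from Lemma 3.1, and put $dF_\pm=(1\pm Y_k)\,d\sigma$ and $m_\pm=\omega m_{F_\pm}$. Both densities lie in the restricted class, and their projections are $m_{F_\pm}$. Since $\psi$ is constant on $\mathbb S$, orthogonality shows that the Taylor polynomial of $\ell_{F_+}-\ell_{F_-}$ of degree $k-1$ is zero. By (4.9) and (3.1),
$$\int\frac{(m_+-m_-)^2}{m_-}\le\frac C{(k!)^2}\int(R|x|)^{2k}e^{3R|x|}\omega\phi\,dx\le k^{-2k+o(k)}.\tag{4.10}$$
We can choose $k$ with $k\log k\sim\frac12\log n$ so that this is at most $1/n$. The KL divergence between the two laws of the sample is then at most one. On the other hand, Lemma 4.1 with $q=Y_k$ and (4.1) give
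$$\|m_{F_+}-m_{F_-}\|\ge k^{-k/2-o(k)}=n^{-1/4-o(1)}.$$
Le Cam's bound completes the proof. □

**Remark 4.9.** The lower bound also holds over strictly positive densities. Replace the indicator in the proof of Lemma 3.1 by $\exp(-e^{|x|}/L)$. Every conclusion except compact support remains valid, and (4.10) still holds because $\sup_x|x|^{2k}\exp(-e^{|x|}/L)=k^{o(k)}$.

## 5. Rates for predictive recursion

Put $a_n=\sum_{i\le n}w_i$ and $K_n^*=K^*(F_n)$, and let $\mathcal A_n$ be the σ-algebra generated by $X_1,\dots,X_n$. We add two conditions.

**C2.** $w_n\in(0,1)$ and $w_n\asymp n^{-\gamma}$ for some $\gamma\in(2/3,1)$, so that $a_n\asymp n^{1-\gamma}$.

**C3.** $F_0\{\theta':|\theta'-\theta|\le\delta\}\ge c\delta^d$ for all $\delta\in(0,1]$ and all $\theta$ in the support of $F$.

The uniform distribution on $\Theta$ always satisfies C3. Since $F$ may be singular with respect to $F_0$, we need a variant of Theorem 4.8 of [15]. Its proof combines their calculations with smoothing of the minimizer, a device used in optimization over measures [3].

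**Lemma 5.1.** *Under C1–C3, almost surely, both $a_nK_n^*$ and $\sum_{i\le n}w_iK_{i-1}^*$ are $O(\log^3n)$.*

Together with (3.2), Corollary 4.5(a) and Theorem 4.7, this gives $L_1$ rates with no condition on $m_F/m$.

**Corollary 5.2.** *Assume C1–C3.*

(a) *For any family from Section 3 with $d=1$, $\|m_n-m_F\|\le n^{-(1-\gamma)/2+o(1)}$ a.s.*

(b) *In the normal model with $d\ge2$ and $P\in\mathcal M_B$, $\|m_n-m_F\|\le n^{-(1-\gamma)/4+o(1)}$ a.s.*

Part (b) is attained at a single data density, which depends on neither $n$ nor the weights. Take $\omega$ from Lemma 3.1 and set
$$m=\omega m_F,\qquad dF=f\,d\sigma,\qquad f\propto\exp\Big(\sum_{j\ge1}e^{-\sqrt j}\,Y_j\Big).\tag{5.1}$$

**Theorem 5.3.** *In the normal model with $d\ge2$, let the data have density (5.1). Assume C2, and let $F_0$ be uniform on $\Theta$ or uniform on $\mathbb S$. Then, almost surely,*
$$\rho(F_n)=n^{-(1-\gamma)/2+o(1)},\qquad\|m_n-m_F\|=n^{-(1-\gamma)/4+o(1)}.$$

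*Proof.* Both upper bounds follow from Lemma 5.1 and Corollary 5.2. By Theorem 4.7, it remains only to prove the $L_1$ lower bound. We show that the logarithm of the PR mixing density is nearly a polynomial, whose degree is too low to allow a smaller error. Constants may depend on the sample path.

*Step 1: a decomposition.* Put $r_i(\theta)=p(X_i|\theta)/m_{i-1}(X_i)$ and $f_n=dF_n/dF_0=\prod_{i\le n}\{1+w_i(r_i-1)\}$. Since
$$\mathsf E(r_i(\theta)\mid\mathcal A_{i-1})=D(\theta)+\int p(x|\theta)\Big(\frac{m_F}{m_{i-1}}-1\Big)\omega\,dx,$$
we have $\log f_n=-a_n(1-D)+v_n+z_n$, where
$$v_n(\theta)=\int p(x|\theta)b_n(x)\,dx,\qquad b_n=\omega\sum_{i\le n}w_i\Big(\frac{m_F}{m_{i-1}}-1\Big),$$
$$z_n=\sum_{i\le n}w_i\{r_i-\mathsf E(r_i\mid\mathcal A_{i-1})\}+\sum_{i\le n}\big[\log\{1+w_i(r_i-1)\}-w_i(r_i-1)\big].$$
All mixtures are uniformly bounded above and below on the support of $\omega$. Thus, by Lemma 5.1,
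$$\|b_n\|\le C\sum_{i\le n}w_i\rho(F_{i-1})\le C\Big(a_n\sum_{i\le n}w_iK_{i-1}^*\Big)^{1/2}\le a_n^{1/2+o(1)}.\tag{5.2}$$

The observations are bounded. Hence there is a fixed bounded neighborhood $\mathcal U\subset\mathbb C^d$ of $[-R,R]^d$ on which the $r_i$ are holomorphic, are bounded by a nonrandom constant, and have positive real part. Since $\sup_iw_i<1$, the second sum in $z_n$ is holomorphic and bounded by $C\sum_iw_i^2$ on $\mathcal U$. The first sum is a martingale in the Hilbert space $L_2(\mathcal U)$ with bounded second moments, so its norm is bounded almost surely.

By the mean value property, the $z_n$ are therefore uniformly bounded on a smaller complex neighborhood of the cube. It follows that their gradients are uniformly bounded on $\Theta$. Their tensor Chebyshev coefficients also decay geometrically, so $z_n$ is within $Ce^{-ck}$ on $\Theta$ of a polynomial of degree below $k$, for all $n$ and $k$.

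*Step 2: projection onto the sphere.* Let $\bar F_n$ be the image of $F_n$ under $\theta\mapsto R\theta/|\theta|$. By (3.2) and (3.3),
$$\|m_{\bar F_n}-m_n\|\le C\int(R-|\theta|)\,dF_n\le CK_n^*\le a_n^{-1+o(1)}.\tag{5.3}$$
Let $\kappa$ be the law of $|\theta|/R$ under $F_0$, and put $u_n=v_n+z_n$. The $\sigma$-density of $\bar F_n$ is
$$\bar f_n(\vartheta)=\int\exp\big[-a_n\{1-D(s\vartheta)\}+u_n(s\vartheta)\big]\,d\kappa(s),\qquad\vartheta\in\mathbb S.$$
By (3.3), the number $Z_n=\int e^{-a_n\{1-D(s\vartheta)\}}d\kappa(s)$, which does not depend on $\vartheta$, is at least $c/a_n$. By Step 1, $|u_n(s\vartheta)-u_n(\vartheta)|\le(1-s)a_n^{1/2+o(1)}$.

The range $1-s>a_n^{-3/4}$ thus contributes at most $\exp(-ca_n^{1/4})$ to each of $Z_n$ and $e^{-u_n(\vartheta)}\bar f_n(\vartheta)$. On the remaining range, $u_n(s\vartheta)-u_n(\vartheta)=O(a_n^{-1/5})$. Uniformly on $\mathbb S$, therefore,
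$$\log\bar f_n=\log Z_n+v_n+z_n+O(a_n^{-1/5}).\tag{5.4}$$

Fix $\alpha\in(0,1/10)$ and integers $k<k'$, depending on $n$, with
$$k\log k\sim(\tfrac12+\alpha)\log a_n,\qquad k'\log k'\sim(\tfrac12+2\alpha)\log a_n.$$
Expanding $e^{\theta\cdot x}$ shows that, on $\mathbb S$, $v_n$ is within $C^k\|b_n\|/k!\le a_n^{-\alpha+o(1)}$ of a polynomial of degree below $k$. Since $e^{-ck}=a_n^{-o(1)}$, (5.4) gives polynomials $q_n$ of degree below $k$ with
$$\sup_{\mathbb S}|\log\bar f_n-q_n|\le Ce^{-ck}.\tag{5.5}$$
Put $g=\log(f/\bar f_n)$, and write $\|\cdot\|_\sigma$ for the $L_1(\sigma)$ norm. By (4.1), (5.1) and (5.5), for large $n$,
$$\|g\|_\sigma\ge\int gY_k\,d\sigma\ge ck^{-d}e^{-\sqrt k}.\tag{5.6}$$

*Step 3: a smaller error is impossible.* Suppose $\|m_n-m_F\|\le a_n^{-1/4-2\alpha}$ for infinitely many $n$, and consider large such $n$. Polynomials $q$ of degree at most $k'$ satisfy $\sup_{\mathbb S}|q|\le(k'+1)^d\|q\|_\sigma$. Indeed, by rotation invariance, the reproducing kernel of this space is bounded by its dimension. For these polynomials, Lemma 4.1 and (5.3) give
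$$\Big|\int q\,(f-\bar f_n)\,d\sigma\Big|\le a_n^{-\alpha+o(1)}\|q\|_\sigma\le\zeta\|q\|_\sigma,\qquad\zeta:=k'e^{-\sqrt{k'}}.$$
By (5.1) and (5.5), $g$ is uniformly within $\zeta$ of such a polynomial. The symmetrized KL divergence $J=\int g\,(f-\bar f_n)\,d\sigma$ consequently satisfies
$$J\le\zeta\big(\|g\|_\sigma+\zeta+\|f-\bar f_n\|_\sigma\big).$$
Pinsker's inequality gives $\|f-\bar f_n\|_\sigma\le\sqrt J$. Also $f\ge c$ and $g(1-e^{-g})\ge g^2/(1+|g|)$, so Jensen's inequality gives
$$J=\int fg(1-e^{-g})\,d\sigma\ge\frac{c\|g\|_\sigma^2}{1+\|g\|_\sigma}.$$
Hence $\|g\|_\sigma\le C(\sqrt J+J)$, and $J\le C\zeta(\sqrt J+J+\zeta)$. As $\zeta\to0$, this forces $\sqrt J\le C\zeta$, and then
$$\|g\|_\sigma\le Ck'e^{-\sqrt{k'}}.$$
This contradicts (5.6), because $k'/k$ tends to a limit greater than one. Letting $\alpha\downarrow0$ along a sequence completes the proof. □

**Remark 5.4.** When $F_0=\sigma$, the minimizer in (5.1) has a smooth density with respect to $F_0$, bounded away from zero and infinity. So the loss occurs even in the regular case covered by Theorem 4.8 of [15]. In this example $m_F/m=1/\omega$ is also bounded $P$-almost everywhere. The ratio condition in their Corollary 4.10(b), which is written in terms of $L_\infty(m\,d\nu)$, must therefore be read as a bound holding $\nu$-almost everywhere, as their proof uses it.

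## 6. Discussion

A contrast rate describes the fitted mixture where the data fall. An $L_1$ rate also requires the fit to be determined elsewhere. For normal mixtures on the line, positivity and optimality of the mixing distribution supply that information at a subpolynomial cost, whose worst-case size is identified in Corollary 4.5(b). In higher dimensions the gradient function $D$ can be maximal on a whole sphere, even for bounded data. Optimality then says nothing about how mass is arranged on the sphere, and the full cost of extrapolation is paid.

Several questions remain. We have not identified the $n^{o(1)}$ factors in Theorem 4.8, or treated unbounded $\Theta$ or data violating C1. The results for PR are limited to $2/3<\gamma<1$. Finally, our lower bounds use projections supported on a sphere. It would be useful to know how the rate at a given $P$ depends on the geometry of the set $\{D=1\}$.

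## Appendix A: Proofs

*Proof of Lemma 2.3.* Let $y$ be the vector of roots of $q$, let $\mathbf t=(t_1,\dots,t_n)$ be in increasing order, and define
$$g_0(t)=\frac{\prod_j(t-t_j)}{n!}\cdot\frac{\mathcal I_{n+1}((y,0),(\mathbf t,t))}{\mathcal I_n(y,\mathbf t)}.$$
Suppose first that the $t_j$ are distinct, and that the $y_i$ are distinct and nonzero. By Theorem 2.2, $q(0)g_0(t)$ is the ratio of the corresponding determinants of orders $n+1$ and $n$. Expanding the larger one along the column containing $t$ shows that $q(0)g_0-1\in\mathcal E(q)$. Thus $q(\partial)g_0=1$. Since $g_0$ is jointly smooth in all its arguments, this identity holds for all $y$ and $\mathbf t$.

Next we bound the ratio of the two integrals. Let $s_1\le\dots\le s_n$ be the eigenvalues of the upper left $n\times n$ block of $U\operatorname{diag}(\mathbf t,t)U^*$, where $U$ is Haar distributed of order $n+1$. The law of this block is invariant under unitary conjugation, so
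$$\mathcal I_{n+1}((y,0),(\mathbf t,t))=\mathsf E\,\mathcal I_n(y,s).$$
By Cauchy's interlacing theorem, $s_j$ lies between the $j$th and $(j+1)$th smallest entries of $(\mathbf t,t)$. So does $t_j$. Hence $\sum_j|s_j-t_j|\le l$, and (2.1) shows that the ratio lies in $[e^{-bl},e^{bl}]$.

The lemma is trivial if $t$ is one of the $t_j$. Otherwise put $\beta=g(t)/g_0(t)$. The function $g-\beta g_0$ has $n+1$ zeros in $J$, so Rolle's theorem gives $\xi\in J$ with $(q(\partial)g)(\xi)=\beta$. □

*Proof of Lemma 4.1.* Normalize so that $\sup_{\mathbb S}|q|=1$. Replace $q$ by the harmonic polynomial of degree at most $k$ with the same values on $\mathbb S$. The mean value property gives $\int q(x)p(x|\theta)\,dx=q(\theta)$, so
$$\int q\,d(G-F)=\int q\,(m_G-m_F)\,dx.$$
The maximum principle and Chebyshev's growth bound give $|q(x)|\le\max(1,2|x|/R)^k$. The region $|x|\le\sqrt k\log k$ therefore contributes at most $k^{k/2+o(k)}\|m_G-m_F\|$. By the Cauchy-Schwarz inequality, its complement contributes at most $C^k\sqrt{k!}\,e^{-ck\log^2k}$, which is below $k^{-k}$ for large $k$. □

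*Proof of Lemma 4.2.* On $|x|\le\log n$ we have $\ell_G\ge cn^{-R}$. On the same ball, $\ell_G$ is within $n^{-R-2}$ of its Taylor polynomial of degree $\lceil C\log n\rceil$, if $C$ is large. This polynomial is determined by $O((\log n)^d)$ moments of $e^{-\psi}dG$, each at most $n^C$ in absolute value. Changing every moment by at most $n^{-R-d-2}$ changes it by at most $n^{-R-2}$ on the ball.

Partition the moment vectors into cubes of side $n^{-R-d-2}$, and choose one mixing distribution from each occupied cube. This gives a set $\mathcal N\subset\mathbb F$ with $\log|\mathcal N|\le C(\log n)^{d+1}$. For large $n$, some $G\in\mathcal N$ satisfies $|\log(\ell_G/\ell_{\hat F})|\le1/n$ on the ball. It follows that $\|m_G-m_{\hat F}\|\le C/n$.

With probability $1-O(1/n)$, all observations lie in the ball, and then $\prod_i(\ell_G/\ell_F)(X_i)\ge e^{-1}$. For a fixed $G$, Markov's inequality applied to the square root bounds the probability of this last inequality by $e^{1/2}e^{-nA(G)}$. A union bound over those $G\in\mathcal N$ with $nA(G)>\log|\mathcal N|+\log n$ finishes the proof. □

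*Proof of Lemma 4.3.* Put $L=k^{2/3}$ and $I=[-L,L]$, and let $\Lambda_I$ be the standard normal law restricted to $I$. Let $\pi$ be the monic Chebyshev polynomial of degree $k$ for $\Theta$, and put $\beta=\max_\Theta|\pi|=2(R/2)^k$. Theorem 2.1, applied to $\Lambda_I$ and $\mathcal E(\pi^2)$, gives a measure $W$ with atoms $x_1<\dots<x_k$. Define
$$q(x)=\prod_j(x-x_j),\qquad b=\int q^2d\Lambda_I,\qquad\varepsilon=\frac{e^{4RL}\beta^2b}{(2k)!}.$$
The Hermite polynomial has the least $L_2(\Lambda)$ norm among monic polynomials, so $\int q^2d\Lambda\ge k!$. The part of this integral outside $I$ is at most $\int_{|x|>L}(2x)^{2k}d\Lambda=o(1)$. Hence $k!/2\le b\le(2L)^{2k}$, and
$$C^{-k}/k!\le\varepsilon\le C^kk^{-2k/3}.$$

For $\theta\in\Theta$, interpolate $x\mapsto e^{\theta x}$ from $\mathcal E(\pi^2)$, doubly at each $x_j$. Lemma 2.3 gives $0\le\int e^{\theta x}d(\Lambda_I-W)\le e^{-RL}\varepsilon$. Since $\int_{|x|>L}e^{R|x|}d\Lambda=o(\varepsilon)$, it follows that
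$$1-\varepsilon\le\int\ell_G\,dW\le1\qquad\text{for all }G\in\mathbb F.\tag{A.1}$$

*Two nearly optimal mixtures.* Let $s_0<\dots<s_k$ be the points at which $\pi$ takes the values $\pm\beta$ alternately. Choose $h(x)=\sum_jc_je^{s_jx-s_j^2/2}$ vanishing at $x_1,\dots,x_k$, with $\sum_j|c_j|=2$. By Descartes' rule of signs for exponential sums, the $c_j$ alternate in sign. Therefore $|\pi(\partial)h|\ge c\beta e^{-RL}$ on $I$, and Lemma 2.3 gives
$$\int h^2d\Lambda_I\ge e^{-CL}\frac{\beta^2b}{(k!)^2}\ge4^{k-o(k)}\varepsilon.\tag{A.2}$$
Separate the positive and negative coefficients to write $h=z_+\ell_{G_+}-z_-\ell_{G_-}$, with $G_\pm\in\mathbb F$ and $z_++z_-=2$. From $\int h\,dW=0$ and (A.1) we get $z_\pm=1+O(\varepsilon)$.

Let $P$ be the probability measure proportional to $\ell_{G_+}dW$. Jensen's inequality and (A.1) give $K^*(G_+)\le-\log(1-\varepsilon)$. Since $h=0$ on the support of $P$, we also have $K^*(G_-)=K^*(G_+)+\log(z_-/z_+)=O(\varepsilon)$. Moreover, $\ell_{G_+}-\ell_{G_-}=h+O(\varepsilon e^{RL})$ on $I$. So (A.2) and (3.1) give
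$$H^2(m_{G_+},m_{G_-})\ge4^{k-o(k)}\varepsilon.$$
By the triangle inequality, one of $G_\pm$ has the required properties, with $\varepsilon_k=C\varepsilon$.

*The tails of $P$.* For any $\xi_1,\dots,\xi_j$ with $0\le j<2k$, there is $g\in\mathcal E(\pi^2)$ such that
$$g(x)=e^{\chi(x)}\prod_{i\le j}(x-\xi_i),\qquad|\chi(x)|\le3R\max(|x|,|\xi_1|,\dots,|\xi_j|).\tag{A.3}$$
To see this, take a monic factor $(\theta-t)\pi_j(\theta)$ of $\pi^2$ of degree $j+1$. Solve $\pi_j(\partial)g=j!\,e^{tx}$ with zeros at the $\xi_i$, and apply Lemma 2.3.

Use (A.3) first with double zeros at $x_1,\dots,x_{k-1}$ and a simple zero at $x_k$. Then $\int g\,d\Lambda_I=\int g\,dW=0$. Put $r=\prod_{j<k}(x-x_j)$. If $x_k>3\sqrt k+1$, it follows that
$$\int_{|x|\le3\sqrt k}r^2d\Lambda\le e^{CL}\int_{|x|>3\sqrt k}r^2d\Lambda.$$
Gaussian hypercontractivity [8, Chap. 5] gives $\int r^4d\Lambda\le9^k(\int r^2d\Lambda)^2$. By the Cauchy-Schwarz inequality, the right side above is at most $e^{CL}3^ke^{-9k/4}\int r^2d\Lambda=o(1)\int r^2d\Lambda$, which is impossible. The same argument applies to $x_1$, so all $|x_j|\le4\sqrt k$.

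Now use (A.3) with a zero of order $2j$ at the origin. For $j<k$ this gives
$$\int x^{2j}e^{-3R|x|}dW\le\int x^{2j}e^{3R|x|}d\Lambda\le C^{j+1}j!.$$
For $j\ge k$, the left side is again at most $C^{j+1}j!$, by the case $j=0$ and the bound on the atoms. Summing the exponential series yields $\int e^{cx^2-3R|x|}dW\le C$, with constants depending only on $R$. Since $dP\le2e^{R|x|}dW$, we conclude that $P\in\mathcal P_{B_0}$. □

*Proof of Lemma 5.1.* Since $\sup_iw_i<1$,
$$\log\{1+w_i(u-1)\}\ge w_i(u-1)-Cw_i^2(u-1)^2,\qquad u\ge0.\tag{A.4}$$
Put $r_i(x,\theta)=p(x|\theta)/m_{i-1}(x)$. By (3.1) and C1, all the second moments needed below are uniformly bounded.

Fix $n\ge2$. Let $G$ be the law obtained by drawing $\theta$ from $F$ and then sampling from $F_0$ conditioned to lie within $1/n$ of $\theta$. By C3, $dG/dF_0\le Cn^d$. Also $\ell_G\ge\ell_Fe^{-C(1+|x|)/n}$, so $K^*(G)\le C/n$. With $f_n=dF_n/dF_0$, Jensen's inequality gives $\int\log f_n\,dG\le\log(Cn^d)$. On the other hand,
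$$\mathsf E\Big[\int\{r_i(X_i,\theta)-1\}\,dG\Bigm|\mathcal A_{i-1}\Big]=\int\Big(\frac{m_G}{m_{i-1}}-1\Big)dP\ge K_{i-1}^*-\frac Cn.$$
Applying (A.4) to each factor of $f_n$, we obtain
$$\sum_{i\le n}w_i\,\mathsf EK_{i-1}^*\le C\log n.\tag{A.5}$$

Next, as in equation (4.3) of [15], write
$$\frac{m_i(x)}{m_{i-1}(x)}=1+w_i\Big\{\int r_i(x,\theta)r_i(X_i,\theta)\,dF_{i-1}(\theta)-1\Big\}.$$
The function $g_i(\theta)=\int r_i(x,\theta)\,dP(x)$ has mean one under $F_{i-1}$, so $\int g_i^2\,dF_{i-1}\ge1$. By (A.4), $\mathsf E(K_i^*\mid\mathcal A_{i-1})\le K_{i-1}^*+Cw_i^2$. Hence $M_n=K_n^*+C\sum_{j>n}w_j^2$ is a nonnegative supermartingale. Condition C2 gives $\sum_ja_jw_j^2<\infty$, so (A.5) implies
$$a_n\,\mathsf EM_n\le\sum_{i\le n}w_i\,\mathsf EM_{i-1}\le C\log n.$$
By the maximal inequality and Markov's inequality, the events
$$\Big\{a_{2^j}\sup_{n\ge2^j}M_n>j^3\Big\}\quad\text{and}\quad\Big\{\sum_{i\le2^j}w_iK_{i-1}^*>j^3\Big\}$$
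have probability $O(j^{-2})$. The Borel-Cantelli lemma and $a_{2n}\asymp a_n$ complete the proof. □
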